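# Extended Orthogonal Matching Pursuit in Smooth Norms: Recovery from Stable Uniqueness, and the Exact Order of the Run Length for Trigonometric Atoms

Claude

*Autonomous unpublished manuscript*

***Abstract*—Orthogonal Matching Pursuit (OMP) comes closer to ℓ₀ minimization when it runs for more iterations than the sparsity $m$. We study how long the run must be, both for OMP and for its version in a general norm, the Chebyshev greedy algorithm. Assume that the norm has smoothness of power $q\in(1,2]$ and that the atoms have norm at most one. Assume also that $\|h_I\|_1\le\tau\|\Phi h\|$ whenever $h$ has at most $T$ nonzero entries outside a support $I$. We show that if $T\ge C\tau^{q/(q-1)}$, then $T$ iterations match the best fit on $I$ up to any prescribed factor larger than one. Here $C$ depends on that factor and on the smoothness. This removes the logarithm from Temlyakov's bound. For the trigonometric system in $L_p$, $1<p<\infty$, we then prove that the worst-case number of iterations needed to match the best $m$-term error, up to a fixed factor larger than one, has exact order $m^{\max\{1,1/(p-1)\}}$. A linear extension therefore suffices if and only if $p\ge2$. This answers a question posed by Temlyakov in 2003.**

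## I. Introduction

Sparse recovery seeks to explain data $v$ by a few atoms $\varphi_j$. Write $\Phi s=\sum_j s_j\varphi_j$. The benchmark is the combinatorial search

$$(\ell_0)\qquad \sigma_m(v)=\inf_{\|s\|_0\le m}\|v-\Phi s\|.$$

In compressed sensing the atoms are the columns of an $N\times d$ measurement matrix, and $\sigma_m(v)=0$ for noise free measurements of an $m$-sparse signal.

OMP replaces this search by the selection of one atom per iteration, and its classical analysis stops after $m$ iterations [2]. Sahoo and Makur [1] studied two longer runs. The first, OMP$_\alpha$, makes $m+\lfloor\alpha m\rfloor$ selections. The second, OMP$_\infty$, continues until the residue vanishes. They argued that, for random matrices, OMP$_\infty$ approaches $(\ell_0)$ and is limited only by the condition that makes the measurements unique. Two questions follow.

1) Which form of uniqueness makes an extended run as accurate as $(\ell_0)$?

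2) Is an extension proportional to $m$ enough?

In the Euclidean norm, $O(m)$ iterations suffice under the Restricted Isometry Property (RIP) [3], [4], [5], and under an unconditionality assumption [6]. These assumptions say much more than uniqueness. Their analogues can also fail when the misfit is measured in another norm. For example, the trigonometric system is not unconditional in $L_p$ for $p\ne2$.

The version of OMP for a general norm is the Weak Chebyshev Greedy Algorithm [8]. It is recalled as Algorithm 1 below, with residues $r_t$ and a weakness parameter $\vartheta\in(0,1]$. Throughout, $X$ is a real Banach space, $\|\varphi_j\|\le1$, and for some $1<q\le2$ and $\gamma>0$,

$$\|x+y\|+\|x-y\|\le2+2\gamma\|y\|^q\qquad\text{whenever }\|x\|=1.\tag{1}$$

Put $q'=q/(q-1)$. The space $L_p$ satisfies (1) with $q=2$, $\gamma=(p-1)/2$ if $p\ge2$, and with $q=p$, $\gamma=1/p$ if $1<p\le2$; see [7]. The closest earlier result is the following.

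**Theorem 1** (Theorem 2.7 of [7], stated for dictionaries)**.** *Let the atoms have unit norm, let $\nu q'\ge1$, and let $T=\lceil C(\vartheta,\gamma,q)V^{q'}m^{\nu q'}\ln(Vm+1)\rceil$. Suppose that $\|h_B\|_1\le V|B|^\nu\|\Phi h\|$ whenever $|B|\le m$ and $\|h\|_0\le m+T$. Then $\|r_T\|\le C\sigma_m(v)$, where $C$ is an absolute constant.*

For the trigonometric system this gives $O(m\ln m)$ iterations when $p\ge2$, and $O(m^{1/(p-1)}\ln m)$ when $p<2$. Whether $O(m)$ iterations suffice is Open Problem 7.1 of [9], restated in [7]. Theorem 1 has been refined and extended in [10], [11], with sharp results for Haar-type systems. To our knowledge, the order for the trigonometric system was not known for any $p\ne2$.

Our answer to the first question is a single inequality. We call a finite set $I$ *$(\tau,T)$-stable* if

$$\|h_I\|_1\le\tau\|\Phi h\|\quad\text{for all }h\text{ with at most }T\text{ nonzero entries outside }I.\tag{U}$$

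In words, a sparse competitor that fits the data well must have nearly the right coefficients on $I$.

**Theorem 2** (Extended OMP under stable uniqueness)**.** *Assume (1). There is a constant $C_0=C_0(q,\gamma)$ with the following property. Let $0<\eta\le1$, and let $I$ be $(\tau,T)$-stable with*

$$T\ge C_0\left(\frac{\tau}{\vartheta\eta}\right)^{q'}.$$

*Then, for every $v\in X$ and every $s$ supported on $I$, every run of Algorithm 1 satisfies*

$$\|r_T\|\le(1+\eta)\|v-\Phi s\|.$$

*If $v=\Phi s$, the run terminates within $T$ iterations and returns $s$.*

The inequality assumed in Theorem 1 implies (U) with $\tau=Vm^\nu$. Thus Theorem 2 removes the logarithm, and it needs no separate bound for subsets of $I$. Our second result answers the second question for trigonometric atoms.

**Theorem 3** (Exact order of the run length)**.** *Let the atoms be $1,\cos k\theta,\sin k\theta$, $k\ge1$, normalized in $L_p(\mathbb T)$, where $1<p<\infty$. Fix $\Gamma>1$.*

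*(a) For every $v\in L_p$, every $m\ge1$ and every run,*

$$\|r_T\|_p\le\Gamma\sigma_m(v)\qquad\text{if }T\ge C(p,\vartheta,\Gamma)\,m^{\max\{1,\,1/(p-1)\}}.$$

*(b) Let $p<2$. There is $c=c(p,\Gamma)>0$ such that, for every sufficiently large $m$, some bounded function $v$ satisfies*

$$\|r_t\|_p>\Gamma\sigma_m(v)\qquad\text{for all }t\le c\,m^{1/(p-1)}$$

*in every run with $\vartheta=1$.*

A signal with exactly $m$ terms needs at least $m$ iterations, and a run with $\vartheta=1$ is allowed for every $\vartheta$. Hence the order in (a) is exact for all $p$ and $\vartheta$.

*Outline of the paper:* Section II describes the algorithm. Section III examines condition (U). Section IV proves Theorems 2 and 3(a) and applies them to random measurements. Section V proves Theorem 3(b), using an estimate established in the Appendix. Section VI discusses the results.

*Notations:* Coefficient vectors have finite support, $h_I$ is the restriction of $h$ to $I$, and $p'=p/(p-1)$. For $r\ne0$, $F_r$ is a linear functional of norm one with $F_r(r)=\|r\|$. Integrals over the circle use normalized measure on $[-\pi,\pi]$, and $\widehat g(k)=\int g(x)e^{-ikx}$.

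## II. OMP in a Smooth Norm

**Algorithm 1** (OMP$_\infty$ in the norm of $X$)**.**

*Input:* atoms $\varphi_j$, data $v$, and $\vartheta\in(0,1]$.

*Output:* index sets $\Lambda_t$, estimates $\hat s_t$, and residues $r_t$.

*Procedure:*

1) Set $t=0$, $\Lambda_0=\emptyset$, $\hat s_0=0$ and $r_0=v$.
2) If $r_t=0$, terminate. Otherwise increase $t$ by one.
3) Choose $\lambda_t$ with $|F_{r_{t-1}}(\varphi_{\lambda_t})|\ge\vartheta\sup_j|F_{r_{t-1}}(\varphi_j)|$.
4) Set $\Lambda_t=\Lambda_{t-1}\cup\{\lambda_t\}$.
5) Let $\hat s_t$ minimize $\|v-\Phi h\|$ over all $h$ supported on $\Lambda_t$.
6) Set $r_t=v-\Phi\hat s_t$ and return to step 2.

After termination, all later residues are taken to be zero. For the Euclidean norm and $\vartheta=1$, this is OMP$_\infty$ of [1]. The procedure never uses $m$. The following estimate for one iteration is standard [7], [8].

**Proposition 1.** *Put $c_1=\frac12(4\gamma)^{-1/(q-1)}$. If $r_t\ne0$, then $F_{r_t}$ vanishes on the selected atoms, and*

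$$\|r_{t+1}\|\le\|r_t\|\left(1-c_1|F_{r_t}(\varphi_{\lambda_{t+1}})|^{q'}\right).\tag{2}$$

*Proof.* Let $x=r_t/\|r_t\|$. Let $\varphi$ be an atom, with its sign chosen so that $g=F_{r_t}(\varphi)\ge0$. For $u\ge0$ we have $\|x+u\varphi\|\ge1+ug$, so (1) gives

$$\|x-u\varphi\|\le1-ug+2\gamma u^q.$$

At $u=(g/4\gamma)^{1/(q-1)}$ the right side equals $1-c_1g^{q'}$. For an atom already selected, the optimality of $\hat s_t$ forces $g=0$. For the next atom, we obtain (2). □

## III. Stable Uniqueness for Extended OMP

Uniqueness without a quantitative bound does not make OMP$_\infty$ succeed.

**Note 1.** Take $N\ge6$ and $v=(2^{-i})_{i=1}^N$ in Euclidean space. Let $\phi$ be the unit vector proportional to $(2^{1-N}-1,1,\dots,1)$. Then $\phi\perp v$ and $\|\phi\|_\infty<1/2$. As atoms, use the coordinate vectors and the normalizations $\varphi_\pm$ of $\delta v\pm\phi$, with $\delta>0$ small.

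The entries of $\varphi_\pm$ are nonzero and the ratios $\phi_i/v_i$ are distinct, so any $N$ atoms are linearly independent. The vector $v$ is a multiple of $\varphi_++\varphi_-$. However, every nonzero tail $r$ of $v$ has $\|r\|_1<2\|r\|_\infty$, and so $|\langle\varphi_\pm,r\rangle|<\|r\|_\infty$. OMP$_\infty$ therefore selects all $N$ coordinate vectors and misses the 2-sparse solution.

Condition (U) bounds every signed sum of the coefficients on $I$. The next proposition shows that disjoint parts of $I$ must share this bound. Its proof is the classical argument of Kadec, combined with the duality between smoothness and convexity; see [12, Section 1.e].

**Proposition 2.** *Let $\ell_1,\dots,\ell_K$ be linear functionals on a nonzero finite-dimensional subspace of $X$. Suppose that $\|\sum_k\epsilon_k\ell_k\|\le\tau$ for all $\epsilon_k\in\{0,\pm1\}$, where $\tau>0$. Then*

$$\sum_k\|\ell_k\|^{q'}\le\tau^{q'}/c_1.$$

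*Proof.* Let $\ell$ be a signed sum of $\ell_1,\dots,\ell_{k-1}$, and put $\mu=\max_\pm\|\ell\pm\ell_k\|\le\tau$. Choose unit vectors $x,y$ with $\ell(x)=\|\ell\|$ and $\ell_k(y)=\|\ell_k\|$. By (1), for $u\ge0$,

$$2\|\ell\|+2u\|\ell_k\|=(\ell+\ell_k)(x+uy)+(\ell-\ell_k)(x-uy)\le2\mu+2\gamma\tau u^q.$$

Taking $u=(\|\ell_k\|/4\gamma\tau)^{1/(q-1)}$ gives

$$\mu\ge\|\ell\|+c_1\tau^{1-q'}\|\ell_k\|^{q'}.$$

Choose the signs one at a time so that the maximum is attained, and add these inequalities. The final signed sum has norm at most $\tau$, which proves the claim. □

## IV. Analysis of Extended OMP

### A. Approach to the proof of Theorem 2

The proofs in [3], [7] run the algorithm until the residue is small enough to certify that a group of correct atoms has been found. The required reduction of the residue produces the logarithm.

We instead cut the run into phases according to the $\ell_1$ norm of the coefficients not yet selected. A long phase forces a certain functional, attached to the correct atoms selected next, to have a large norm. Proposition 2 then limits the total length of the phases.

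### B. Phases of a run

A subset of a $(\tau,T)$-stable set is $(\tau,T)$-stable, so we may assume that $I$ is exactly the support of $s$. Put $\varepsilon=\|v-\Phi s\|$, and suppose for contradiction that $\|r_T\|>(1+\eta)\varepsilon$. The residue norms do not increase, so

$$\|r_t\|-\varepsilon\ge\tfrac\eta2\|r_t\|>0\qquad(0\le t\le T).$$

Let $A_t=\|s_{I\setminus\Lambda_t}\|_1$. By Proposition 1,

$$\|r_t\|=F_{r_t}(v)\le F_{r_t}(\Phi s)+\varepsilon\le A_t\sup_j|F_{r_t}(\varphi_j)|+\varepsilon.$$

Hence $A_t>0$, and the next atom has correlation at least $\vartheta\eta\|r_t\|/(2A_t)$. Insert this in (2) and use $(1-x)^{-q'}\ge1+x$ for $0\le x<1$. With $c_2=c_1(\vartheta\eta/2)^{q'}$, we get

$$\|r_{t+1}\|^{-q'}\ge\|r_t\|^{-q'}+c_2A_t^{-q'}\qquad(0\le t<T).\tag{3}$$

For $k\in\mathbb Z$, define phase $k$ as the set of $t\in\{0,\dots,T\}$ with $2^{-k-1}<A_t\le2^{-k}$. Each phase is an interval. From now on we consider only nonempty phases. If phase $k$ has $n_k$ elements and its last element is $t_k$, then (3) gives

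$$\|r_{t_k}\|^{-q'}\ge c_2(n_k-1)2^{kq'}.\tag{4}$$

Let $t_k'\le T$ be the first time at which $A_t\le2^{-k-2}$, and set

$$B_k=(I\cap\Lambda_{t_k'})\setminus\Lambda_{t_k}.$$

If there is no such time, set $B_k=I\setminus\Lambda_{t_k}$. In both cases,

$$\|s_{B_k}\|_1\ge2^{-k-2}.\tag{5}$$

If a phase $l\ge k+2$ is nonempty, then $t_k'$ exists and $t_k'\le t_l$. Thus $B_k\subset\Lambda_{t_l}$, and $B_k\cap B_l=\emptyset$. The sets $B_k$ with $k$ even are therefore pairwise disjoint, and so are those with $k$ odd.

### C. Proof of Theorem 2

On the span of the atoms indexed by $I\cup\Lambda_T$, define

$$\ell_k(\Phi h)=\sum_{j\in B_k}\operatorname{sgn}(s_j)\,h_j,\qquad\operatorname{supp}h\subset I\cup\Lambda_T.$$

By (U), these functionals are well defined, and each parity class satisfies the hypothesis of Proposition 2. Hence

$$\sum_k\|\ell_k\|^{q'}\le2\tau^{q'}/c_1.\tag{6}$$

Testing $\ell_k$ on one atom of $B_k$ shows that $\|\ell_k\|\ge1$. Next test it on $\Phi h$ with $h=s-\hat s_{t_k}$. This $h$ agrees with $s$ on $B_k$, and $\|\Phi h\|\le\|r_{t_k}\|+\varepsilon\le2\|r_{t_k}\|$. By (5),

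$$\|\ell_k\|\ge2^{-k-3}/\|r_{t_k}\|.$$

Together with (4), the two lower bounds yield $n_k\le(1+8^{q'}/c_2)\|\ell_k\|^{q'}$. Summing over the phases and using (6),

$$T+1\le\frac2{c_1}\left(1+\frac{16^{q'}}{c_1}\right)\left(\frac\tau{\vartheta\eta}\right)^{q'}.$$

This contradicts the hypothesis if $C_0=2c_1^{-1}(1+16^{q'}/c_1)$.

Finally, let $v=\Phi s$. Then the residue vanishes at some $t\le T$. Before that time every selected atom has nonzero correlation, so the selected atoms are linearly independent by Proposition 1. Condition (U) gives $(s-\hat s_t)_I=0$. Thus $s-\hat s_t$ is supported on $\Lambda_t$ and lies in the kernel of $\Phi$. It is therefore zero. □

### D. Proof of Theorem 3(a)

The argument applies to any real orthonormal system $\{\psi_j\}$ on a probability space with $\|\psi_j\|_\infty\le K$. Let $\varphi_j=\psi_j/\|\psi_j\|_p$, $q=\min\{p,2\}$ and $|I|\le m$. Given $h$, put $g=\sum_{j\in I}\operatorname{sgn}(h_j)\psi_j$. Then

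$$\|h_I\|_1\le K\int(\Phi h)\,g\le K\|g\|_{p'}\|\Phi h\|_p.$$

We have $\|g\|_2\le\sqrt m$ and $\|g\|_\infty\le Km$. If $p\ge2$, then $\|g\|_{p'}\le\sqrt m$. If $p<2$, then

$$\|g\|_{p'}\le\|g\|_2^{2/p'}\|g\|_\infty^{1-2/p'}\le Km^{1/p}.$$

So (U) holds for every $T$ with $\tau=K^2m^{1/q}$, and $\tau^{q'}=K^{2q'}m^{1/(q-1)}$. Apply Theorem 2 with $\eta=\min\{1,\Gamma-1\}$, and take the infimum over all $m$-sparse $s$. □

### E. Random measurements

**Corollary 1.** *Fix $2\le p<\infty$ and $0<\eta\le1$. There are constants $C,C'$, depending only on $p$ and $\eta$, and an absolute constant $c>0$ such that the following holds. Let $1\le m\le d$, and let $\Phi$ be an $N\times d$ matrix of independent uniform signs with $N\ge Cm\ln(ed/m)$. With probability at least $1-2e^{-cN}$, Algorithm 1 in the $\ell_p$ norm with $\vartheta=1$ satisfies*

$$\|r_{\lceil C'm\rceil}\|_p\le(1+\eta)\min_{\|s\|_0\le m}\|v-\Phi s\|_p\qquad\text{for all }v\in\mathbb R^N.$$

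*Proof.* Use the norm $\|y\|=N^{-1/p}\|y\|_p$, which leaves the algorithm unchanged and gives every column norm one. Put $T=\lceil C'm\rceil$ with $C'=2C_0/\eta^2$. By [13], with the stated probability, $N^{-1}\|\Phi h\|_2^2\ge\frac12\|h\|_2^2$ for all $(m+T)$-sparse $h$. Since $\|y\|\ge N^{-1/2}\|y\|_2$, every set of size at most $m$ is $(\sqrt{2m},T)$-stable. Theorem 2 applies. □

## V. A Linear Extension Is Not Enough for $p<2$

Fix $1<p<2$, and put

$$\beta=2/p'\in(0,1),\qquad J(u)=|u|^{p-1}\operatorname{sgn}u.$$

In $L_p$, the functional $F_r$ is a positive multiple of integration against $J(r)$. We use the elementary bound $|J(a)-J(b)|\le2|a-b|^{p-1}$. The constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$.

We also need the expansion

$$J(2\cos\phi)=\sum_{k\ge1,\ k\text{ odd}}\chi_k\cos k\phi,\qquad\chi_1>0,\qquad\chi_{k+2}=\frac{p-1-k}{p+1+k}\,\chi_k.\tag{7}$$

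The recursion follows by integrating the derivative of $\cos^p\phi\,\sin(k+1)\phi$ over $[-\pi/2,\pi/2]$. It gives $|\chi_k|\lesssim k^{-p}$, so the series converges absolutely. It also gives $|\chi_k|\le\frac{2-p}{2+p}\chi_1$ for $k\ge3$.

### A. A signal and a decoy

The data will contain a narrow pulse with a good $m$-term approximation, and a decoy of much smaller norm. The decoy will attract a long sequence of selections, during which the pulse is left untouched.

Take integers $n\ge1$ and $L\ge4$, and a height $M>0$. Define the decoy and the pulse by

$$y(x)=(2-2\cos x+n^{-2})^{-1/2},\qquad f(\theta)=M\operatorname{sgn}(\theta)\,\mathbf 1_{\{\pi/2\le L|\theta|\le3\pi/2\}}\quad(|\theta|\le\pi).$$

Then $y(x)\asymp(|x|+1/n)^{-1}$ on $[-\pi,\pi]$, $\|y\|_p\lesssim n^{1/p'}$, and $\|f\|_p=ML^{-1/p}$. The data are

$$v(\theta)=f(\theta)+y(L\theta)+Q(L\theta),\tag{8}$$

where $Q$ is a cosine polynomial of bounded degree that starts the run.

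Suppose that the selected atoms are $\cos kL\theta$, $0\le k<t$, with $t>\deg Q$. Then

$$r_t(\theta)=f(\theta)+u(L\theta),\qquad u=y-P,$$

for a cosine polynomial $P$ of degree less than $t$.

Let $E=\{\pi/2\le|x|\le\pi\}$, and consider the $L$ solutions of $L\theta\equiv x\pmod{2\pi}$. For almost every $x\in E$, one solution has $f=M$, one has $f=-M$, and the others have $f=0$. For $x\notin E$, all have $f=0$. The average of $J(r_t)$ over these solutions is therefore

$$\Psi=wJ(u)+R,\qquad w=1-\tfrac2L\mathbf 1_E,\qquad R=\tfrac1L\mathbf 1_E\,\big(J(u+M)+J(u-M)\big).\tag{9}$$

The function $\Psi$ is even. Consequently,

$$\int J(r_t)\cos kL\theta=\widehat\Psi(k),\qquad\int J(r_t)\sin kL\theta=0.$$

In particular, Proposition 1 gives

$$\widehat\Psi(k)=0\qquad(0\le k<t).\tag{10}$$

The function $J(u(L\theta))$ contains only frequencies divisible by $L$. For any other frequency $j$,

$$\left|\int J(r_t)\,e^{-ij\theta}\right|\le\|J(r_t)-J(u(L\,\cdot))\|_1\le\frac{2M^{p-1}}L.\tag{11}$$

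The next proposition shows that the first unused cosine always has a large correlation.

**Proposition 3.** *There are an integer $t_0$ and constants $c_3\in(0,1)$, $c_4>0$, depending only on $p$, with the following property. Suppose that*

$$t_0\le t\le c_3n,\qquad L\ge\max\{4,n^{p-1}\},\qquad M\ge n^\beta.$$

*Let $P$ be a cosine polynomial of degree less than $t$ for which (10) holds. Then*

$$\widehat\Psi(t)\ge c_4t^{(p-2)/p'}\qquad\text{and}\qquad\sup_{k>t}|\widehat\Psi(k)|<\widehat\Psi(t).$$

The proof is in the Appendix.

### B. Proof of Theorem 3(b)

Let $\Gamma_1\ge1$ and $\delta_1,\delta_2\in(0,1)$ be constants, to be chosen in terms of $p$ and $\Gamma$. Set

$$L=\lfloor\delta_1m\rfloor,\qquad n=\lfloor\delta_2L^{1/(p-1)}\rfloor,\qquad M=\Gamma_1L^{1/p}n^{1/p'}.$$

For large $m$, these parameters satisfy the conditions on $L$ and $M$ in Proposition 3, and $c_3n\ge t_0$.

*The first $t_0$ selections.* In (8), take $Q(x)=\sum_{k=0}^{t_0-1}\lambda^{t_0-k}\cos kx$ with $\lambda$ large. Suppose that $k<t_0$ and that exactly the atoms $\cos jL\theta$, $j<k$, have been selected.

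By (7), the best approximation to $\cos kL\theta$ from their span is zero. Best approximation from a fixed finite-dimensional subspace of $L_p$ is homogeneous and continuous. Hence $\lambda^{k-t_0}r_k\to\cos kL\theta$ in $L_p$ as $\lambda\to\infty$.

The function $J(\cos kL\theta)$ has its largest correlation with $\cos kL\theta$, and all other correlations are at most one third as large. This follows from (7) for $k\ge1$ and is immediate for $k=0$. Since $J:L_p\to L_{p'}$ is continuous, that atom is selected next when $\lambda$ is large. Fix one $\lambda$ that works for all $k<t_0$.

*The later selections.* All nonconstant atoms have the same normalizing factor. For $t\le n$, the bound in (11) divided by $c_4t^{(p-2)/p'}$ is at most

$$\frac{2M^{p-1}}{c_4Ln^{(p-2)/p'}}=\frac{2\Gamma_1^{p-1}}{c_4}L^{-1/p}n^{1/p'}\le\frac{2\Gamma_1^{p-1}\delta_2^{1/p'}}{c_4}.$$

Given $\Gamma_1$, choose $\delta_2$ to make this less than one. By Proposition 3 and induction, the atoms selected up to any time $t\le c_3n$ are exactly $\cos kL\theta$, $0\le k<t$.

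*The two errors.* For such $t$, the residue is $f$ plus a function of $L\theta$. Since $|u+M|^p+|u-M|^p\ge2M^p$, we have $\|r_t\|_p\ge\|f\|_p$.

The function $f$ is a step function with four jumps of height $M$, so its $L_p$ modulus of continuity at scale $1/m$ is $O(Mm^{-1/p})$. By Jackson's theorem [14], a trigonometric polynomial of degree at most $m/4$ approximates $f$ with an error of that order. This polynomial and $Q(L\theta)$ together have at most $m$ terms when $m$ is large. Therefore

$$\sigma_m(v)\lesssim Mm^{-1/p}+n^{1/p'}\le\left(\delta_1^{1/p}+\Gamma_1^{-1}\right)\|f\|_p.$$

Choose $\delta_1$ small and $\Gamma_1$ large enough that $\Gamma\sigma_m(v)<\|f\|_p$. Then choose $\delta_2$ as above. Since $c_3n\ge c(p,\Gamma)m^{1/(p-1)}$ for large $m$, the theorem follows. □

## VI. Discussions

The view in [1] that an extended run is limited only by uniqueness has a precise deterministic counterpart. Linear independence is not enough, but the single inequality (U), with $T$ a sufficiently large multiple of $\tau^{q'}$, is enough in every norm satisfying (1). The trigonometric system in $L_q$ shows that the exponent $q'$ cannot be lowered for any $q\in(1,2]$.

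For trigonometric atoms, OMP$_\alpha$ with a sufficiently large constant $\alpha$ matches $(\ell_0)$ up to a fixed factor exactly when $p\ge2$. Our constants are large, and we do not claim that $\alpha\le1$ suffices. They also do not improve the iteration counts known under RIP.

The lower bound uses data that are only approximately sparse. For exactly sparse trigonometric polynomials and $p<2$, Theorem 3(a) gives recovery in $O(m^{1/(p-1)})$ iterations. We have not determined whether fewer suffice in that case.

## Appendix

We prove Proposition 3. The plan is to factor $u$ into a polynomial and a positive function, and to compare the polynomial with an explicit one. The comparison polynomial is of the classical Bernstein–Szegő type [15], [16]. Every $o(1)$ below refers to $t\to\infty$ and is uniform in the admissible $n$, $L$, $M$ and $P$.

For $u\ge0$, concavity and subadditivity of $u\mapsto u^{p-1}$ give $0\le J(u+M)+J(u-M)\le2u^{p-1}$. Hence $R$ and $\Psi$ have the sign of $u$ wherever they are nonzero, and

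$$\tfrac12|u|^{p-1}\le|\Psi|\le|u|^{p-1},\qquad|R|\lesssim L^{-1}\mathbf 1_E\min\{|u|^{p-1},M^{p-2}|u|\}.\tag{12}$$

The second entry of the minimum follows from the mean value theorem when $|u|\le M/2$, and from the first entry otherwise.

### A. The size of $P$

By (10), $\int\Psi P=0$. Where $|P|\ge2y$, we have $-\Psi P\ge|P|^p/4$. Elsewhere, both $|\Psi P|$ and $|P|^p$ are $O(y^{p-1}|P|)$. Splitting the integral at $|x|=1/t$, we obtain

$$\|P\|_p^p\lesssim\int y^{p-1}|P|\lesssim t^{p-2}\|P\|_\infty+t^{(p-1)/p'}\|P\|_p.$$

Nikol'skii's inequality [14] states that $\|P\|_\infty\lesssim t^{1/p}\|P\|_p$. Since $p-2+1/p=(p-1)/p'$, it follows that

$$\|P\|_p\lesssim t^{1/p'},\qquad\|P\|_\infty\lesssim t.\tag{13}$$

We can therefore fix $c_3\in(0,1)$ so small that, for $t\le c_3n$,

$$y/2\le u\le3y/2\quad\text{and}\quad u\gtrsim t\qquad\text{on }|x|\le x_0:=c_3/t.\tag{14}$$

### B. Factorization of $u$

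Put $\omega=2-2\cos x$. Cosine polynomials of degree less than $t$ are exactly the polynomials in $\omega$ of degree less than $t$.

The function $u$ changes sign at least $t$ times for $\omega\in(0,4)$. Otherwise, a polynomial with the same sign changes would contradict (10). The $t$-th derivative of $u$ in $\omega$ never vanishes, so $u$ has exactly $t$ zeros $0<\omega_1<\dots<\omega_t<4$. Thus $P$ interpolates $y$ at these points. Set

$$\Pi(\omega)=\prod_{i=1}^t(\omega_i-\omega)=2\cos tx+\text{terms of lower degree}.$$

We have $y=\int(b+\omega)^{-1}d\mu(b)$, where $d\mu=\pi^{-1}(b-n^{-2})^{-1/2}db$ on $b>n^{-2}$. The interpolation error of $(b+\omega)^{-1}$ is $\Pi(\omega)/[\Pi(-b)(b+\omega)]$. Therefore

$$u=\Pi S,\qquad S=a\int\frac{d\tilde\mu(b)}{b+\omega},\qquad a=\int\frac{d\mu(b)}{\Pi(-b)},$$

where $d\tilde\mu=d\mu/(a\Pi(-b))$ is a probability measure.

We next locate the first positive zero $x_1$ of $u$. The Fejér kernel $\mathcal K$ of degree $t-1$ is nonnegative. It satisfies $\mathcal K\gtrsim t$ on $|x|\le1/t$, and $\mathcal K\lesssim1/(tx^2)$ everywhere. Suppose that $x_1\ge1/t$. From $\int\Psi\mathcal K=0$, (12)–(14) and Hölder's inequality,

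$$t^{p-1}\lesssim\int_{|x|\le x_1}\Psi\mathcal K\le\|u\mathbf 1_{|x|>1/t}\|_p^{p-1}\,\|\mathcal K\mathbf 1_{|x|>x_1}\|_p\lesssim t^{p-1}(tx_1)^{-2+1/p}.$$

Hence in all cases $x_1\lesssim1/t$, and $\omega_1\lesssim t^{-2}$.

Since $\mu([0,2t^{-2}])\gtrsim1/t$, we have $a\,\Pi(-2t^{-2})\gtrsim1/t$. For $b\ge2t^{-2}$,

$$\frac{\Pi(-b)}{\Pi(-2t^{-2})}\ge\frac{\omega_1+b}{\omega_1+2t^{-2}}\gtrsim t^2b.$$

So $\tilde\mu$ has density $O(t^{-1}b^{-3/2})$ on $b\ge2t^{-2}$. In particular, at least half of its mass lies on $b\lesssim t^{-2}$, which gives $S/a\gtrsim(|x|+1/t)^{-2}$. Integrating $b/(b+\omega)$ against $\tilde\mu$ also gives

$$\frac{\omega S}a\asymp1,\qquad0\le1-\frac{\omega S}a\lesssim\frac1{t^2\omega}+\frac1{t\sqrt\omega}\lesssim\frac1{t|x|}\qquad(|x|\ge1/t).\tag{15}$$

Now regard $S$ and $\Pi$ as functions of $x$. On $[0,x_0]$, $\Pi$ is positive and decreasing, so $S(x)\le S(x_0)u(x)/u(x_0)$ there. Using (14) and $S\le a/\omega$, we conclude that

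$$t^2\lesssim S/a\lesssim t/|x|\qquad(0<|x|\le1/t).\tag{16}$$

### C. The comparison polynomial

Write $z=e^{ix}$. We have $(1-z)^\beta=1-\sum_{k\ge1}e_kz^k$, where the $e_k$ are positive, decreasing, of order $k^{-1-\beta}$, and sum to one. Let $D_1$ be the partial sum of degree $\lfloor t/2\rfloor$.

On the closed unit disc, $|D_1|\ge\sum_{k>t/2}e_k\gtrsim t^{-\beta}$. On the circle, the triangle inequality and summation by parts give

$$|D_1-(1-z)^\beta|\lesssim t^{-\beta}\min\{1,1/(t|x|)\}.\tag{17}$$

These two bounds imply $|D_1|\asymp(|x|+1/t)^\beta$.

Let $W$ be the Fejér mean of degree $\lfloor t/2\rfloor$ of the step function $w^{-2/p}$. Then $1\le W\le1+O(1/L)$. Also $\|W-w^{-2/p}\|_2^2\lesssim1/t$, because the Fourier coefficients of the step function are $O(1/|k|)$.

By the Fejér–Riesz theorem [15], $W=W_0|D_2|^2$. Here $D_2$ is a real polynomial of degree at most $t/2$, without zeros in the closed disc, with $D_2(0)=1$. The constant is $W_0=\exp\int\ln W$, so $1\le W_0\le1+O(1/L)$. Consequently,

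$$|D_2|\asymp1,\qquad\|D_2-1\|_2^2=\|D_2\|_2^2-1\lesssim1/L\le t^{1-p}.\tag{18}$$

Put $D=D_1D_2$, and define

$$e^{i\Theta}=z^t\overline D/|D|,\qquad U_0=2\cos\Theta,\qquad G=J(U_0)/|D|.$$

Since $\deg D\le t$ and $D(0)=1$, the function $|D|U_0=2\operatorname{Re}(z^t\overline D)$ is a cosine polynomial with leading term $2\cos tx$. For odd $k\ge1$,

$$\frac{e^{ik\Theta}}{|D|}=\frac{z^t}{D(z)}\left(\frac{z^{2t}D(1/z)}{D(z)}\right)^{(k-1)/2}.$$

This function is analytic on the closed disc. Its Taylor series begins with $z^t$ if $k=1$, and with a higher power if $k\ge3$. By (7),

$$\widehat G(k)=0\quad(0\le k<t),\qquad\widehat G(t)=\chi_1/2.\tag{19}$$

To write $\Psi$ in the same form, set

$$U=\Pi/|D|,\qquad\kappa=a^{p-1}W_0^{-p/2},\qquad\rho=wW^{p/2}|D_1|^p(S/a)^{p-1}.$$

Then (9) becomes

$$\Psi=\kappa\,\rho\,J(U)/|D|+R.\tag{20}$$

Since $\beta p=2(p-1)$, the estimates (15)–(17) give

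$$1\lesssim\rho\lesssim(t|x|)^{1-p}\qquad(0<|x|\le1/t),$$

$$\rho\asymp1,\qquad|\rho-1|\lesssim\frac1{t|x|}+|W-w^{-2/p}|\qquad(|x|\ge1/t).$$

The singularity at zero is integrable because $p<2$. It follows that

$$\int\frac{(\rho-1)^2}\rho\lesssim\frac1t,\qquad\int\frac\rho{|D|^k}\lesssim\int(|x|+1/t)^{-k\beta}\quad\text{for }k\in\{p,2\}.\tag{21}$$

### D. The comparison estimate

Let $Z=U-U_0$ and $\Delta=(J(U)-J(U_0))Z$. Since $|U_0|\le2$, we have

$$\Delta\ge(p-1)Z^2(2+|Z|)^{p-2},\qquad|J(U)-J(U_0)|^{p'}\lesssim\Delta.\tag{22}$$

The first inequality comes from a lower bound on $J'$ between $U_0$ and $U$. The second comes from the Hölder continuity of $J$.

The cosine polynomial $|D|Z=\Pi-|D|U_0$ has degree less than $t$. By (10) and (19), it is orthogonal to both $\Psi$ and $G$. Using (20), we obtain

$$\int\rho\Delta=\int(1-\rho)J(U_0)Z-\frac1\kappa\int R|D|Z.\tag{23}$$

For the first term, put $\delta=|1-\rho|/\rho\lesssim1$. At a point where $2\delta|Z|>\Delta/2$, (22) forces $|Z|\lesssim1$, and then $|Z|\lesssim\delta$. So $2\delta|Z|\le\Delta/2+O(\delta^2)$ everywhere. By (21), the first term is at most $\frac12\int\rho\Delta+O(1/t)$.

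For the second term, recall that $RU\ge0$. Thus $RZ$ can be negative only on $E\cap\{|U|\le2\}$. On that set, $|D||Z|\lesssim1$ and $|u|=S|D||U|\lesssim a$. Applying (12) and $\kappa\asymp a^{p-1}$ in (23), we conclude that

$$\int\rho\Delta\lesssim\frac1t+\frac1L\min\left\{1,\left(\frac aM\right)^{2-p}\right\}.\tag{24}$$

### E. The size of $\kappa$

We claim that $a\gtrsim t^{\beta-1}$. We may assume that $a\le t^{\beta-1}$. Since $M\ge t^\beta$ and $L\ge t^{p-1}$, the right side of (24) is then $O(1/t)$.

By (22), $|U|^p\lesssim1+\Delta$. As $\rho\gtrsim1$, it follows that

$$\int_{|x|\le1/t}|U|^p\lesssim1/t.$$

On $x_0/2\le|x|\le x_0$, (14) and (16) give $t\lesssim u=S|D|U\lesssim at^{2-\beta}U$. Hence $U\gtrsim t^{\beta-1}/a$ on a set of measure comparable to $1/t$. This proves the claim, and so

$$\kappa\gtrsim t^{(\beta-1)(p-1)}=t^{(p-2)/p'}.\tag{25}$$

### F. The largest Fourier coefficient

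In all cases, (24) gives $\int\rho\Delta\lesssim t^{1-p}$. By Hölder's inequality, (21) and (22),

$$\left(\int\frac{\rho\,|J(U)-J(U_0)|}{|D|}\right)^p\lesssim\int t^{-(p-1)^2}(|x|+1/t)^{-2(p-1)}=o(1).$$

The limit follows by dominated convergence, since the last integrand is at most $|x|^{-1+(2-p)^2}$. By the Cauchy–Schwarz inequality and (21),

$$\left(\int\frac{|\rho-1|}{|D|}\right)^2\lesssim\frac1t\int(|x|+1/t)^{-2\beta}\lesssim t^{\beta-1}=o(1).$$

Thus $\|wJ(u)/\kappa-G\|_1=o(1)$. We also have $\|G\|_1\lesssim1$ and $|R|\lesssim w|J(u)|/L$, with $1/L\le t^{1-p}$. Therefore

$$\|\Psi/\kappa-G\|_1=o(1).\tag{26}$$

It remains to bound $\widehat G(j)$ for $j>t$. Let $H=(1-z)^{-\beta}$. Its Taylor coefficients $1,\beta,\beta(\beta+1)/2,\dots$ are positive and decreasing. From $|1-z|\ge|x|/\pi$ we get

$$\|H\|_1\le\frac1{1-\beta}=\frac p{2-p}.$$

By (17) and (18), $1/D\to H$ in measure. Since $1/|D|\lesssim|x|^{-\beta}$, the convergence also holds in $L_1$.

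Write $\zeta^{[k]}=|\zeta|(\zeta/|\zeta|)^k$, which is a $k$-Lipschitz function of $\zeta\in\mathbb C$. Then $e^{ik\Theta}/|D|=z^{kt}(1/D)^{[k]}$. Because $\sum|\chi_k|<\infty$,

$$\Big\|G-\operatorname{Re}\sum_{k\ge1,\ k\text{ odd}}\chi_kz^{kt}H^{[k]}\Big\|_1=o(1).$$

The $j$-th Fourier coefficient of the $k$-th term has modulus at most

$$\tfrac12|\chi_k|\left(\big|\widehat{H^{[k]}}(j-kt)\big|+\big|\widehat{H^{[k]}}(-j-kt)\big|\right).$$

By the Riemann–Lebesgue lemma and dominated convergence, the coefficients whose index has modulus at least $t$ contribute $o(1)$ in total, uniformly in $j>t$. At most one odd $k$ has $|j-kt|<t$.

- If $k=1$, its contribution is at most $\beta\chi_1/2$, because $j-t\ge1$.
- If $k\ge3$, its contribution is at most $\frac12|\chi_k|\|H\|_1\le\frac{\chi_1}2\cdot\frac p{2+p}<\frac{\chi_1}4$.

Combining these bounds with (19) and (26), we obtain

$$\frac{\widehat\Psi(t)}\kappa=\frac{\chi_1}2+o(1),\qquad\sup_{j>t}\frac{|\widehat\Psi(j)|}\kappa\le\max\{\beta,\tfrac12\}\,\frac{\chi_1}2+o(1).$$

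Since $\beta<1$, these estimates and (25) prove Proposition 3 for a sufficiently large $t_0=t_0(p)$. □
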